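# SUPERLINEAR CONVERGENCE OF A VARIABLE METRIC PROXIMAL POINT ALGORITHM AT NONDIFFERENTIABLE SOLUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be a maximal monotone operator on $\mathbb R^n$ that has a zero and is accessible only through exact values of one resolvent. Burke and Qian's superlinear theory for the variable metric proximal point algorithm assumes that $T^{-1}$ has a linear approximation at the origin. We show that positive homogeneity can replace linearity. We give a globally convergent algorithm with two step rules. The first converges Q-superlinearly, eventually with one evaluation per iteration, if $T^{-1}$ has a continuous, single-valued, positively homogeneous approximation. The second does so with at most $n$ evaluations per iteration if, at the limit, $T$ is metrically subregular and the resolvent is directionally differentiable. That limit need not be an isolated solution. When the remainder is of power type, the second rule has error $\exp(-\Omega(k\log k))$ after $k$ evaluations, and for $n\ge2$ no deterministic method improves this order. In the plane, for Lipschitz approximations with such a remainder, the first rule attains the optimal deterministic rate $k^{-(1+o(1))k}$.

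**Key words.** maximal monotone operator, proximal point methods, variable metric, directional differentiability, superlinear convergence, lower bounds

**AMS subject classifications.** Primary, 90C25; Secondary, 47H05, 49J53, 65H10

## 1. Introduction.

The proximal point algorithm (PPA) solves a monotone inclusion $0\in T(z)$ by iterating the resolvent $P=(I+cT)^{-1}$. Under an error bound it converges linearly, and it becomes superlinear if $c$ is driven to infinity [18, 19]. But large values of $c$ make the subproblems hard, and splitting methods usually provide only one resolvent. The variable metric proximal point algorithm (VMPPA) of Burke and Qian [2] seeks acceleration in another way, through steps
$$z^{k+1}=z^k+H_kD(z^k),\qquad D:=P-I. \tag{1}$$

A distinctive feature of [2] is that smoothness is required of $T^{-1}$, and at a single point. The superlinear theory assumes that
$$\emptyset\ne T^{-1}(y)\subset\bar z+J(y)+o(\|y\|)\mathbb B \tag{2}$$
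with $J$ linear. In convex programming this is derived from conditions that include strict complementarity [2, Theorem 8]. Without strict complementarity, (2) often survives with a map $J$ that is only positively homogeneous. The error $\bar z-z$ is then still determined, to first order, by the observed residual $D(z)$, although no single matrix describes the dependence. We ask whether a method that sees only resolvent values can converge superlinearly in this situation and, if so, how fast.

The superlinear results for matrix secant methods rely on linearity. In [3], Burke and Qian treat the Broyden and BFGS updates under (2) with linear $J$ and a quadratic remainder. The SuperMann scheme of Themelis and Patrinos [20] uses the same information as we do and allows nonisolated solutions. Its Broyden version, like the earlier work of Ip and Kyparisis [5], assumes a continuity property of directional derivatives that forces differentiability at the limit. The explicit rates in [7, 11] assume a Lipschitz condition on the Jacobian.

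Methods that handle nondifferentiable solutions use more information. Semismooth Newton methods [15] need generalized Jacobians, and the methods of Lee and Wright [10] exploit a splitting of $T$ with a smooth part. The secant methods of Potra, Qi, and Sun [14] apply in one variable or to equations with known composite structure. Charisopoulos and Davis [4] obtain superlinear convergence for sharp problems from generalized gradients, under a semismoothness condition along the solution set. For $n\ge2$ we know of no earlier superlinear result that uses only values of an unstructured map and assumes only an error bound and directional differentiability at one point.

We prove such a result (Theorem 10). It covers every semialgebraic maximal monotone operator whose inverse is Lipschitz continuous at the origin, with no uniqueness or nondegeneracy assumption. It eventually uses at most $n$ evaluations per iteration. Under (2) with continuous, positively homogeneous $J$, one evaluation is enough (Theorem 8). Even for linear $J$, this removes the remainder condition used in [3], though with a different update.

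We also prove two lower bounds for deterministic methods when $n\ge2$. One evaluation per iteration is not enough under the hypotheses of Theorem 10. Moreover, no method has an order of convergence above one, even on the class of strongly monotone Lipschitz operators that are exactly homogeneous about their zero. In the plane, the latter bound matches Theorem 8, including the leading constant in the exponent.

Several ingredients have antecedents. Jacobson and Oksman [6] used Euler's identity to turn values and gradients of a homogeneous function into linear equations for its minimizer. Here there is no function, and Proposition 5 supplies a substitute. The successive collection of up to $n$ linear equations resembles the bundle step of [4]. Lemma 9 is a packing argument familiar from nearest neighbor estimation [9]. The safeguard is in the spirit of [20], and the lower bounds use resisting oracles [13].

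Section 2 recalls the properties of the resolvent, and section 3 states the algorithm. The smoothness hypotheses are examined in section 4. Global convergence is proved in section 5, convergence rates in section 6, and lower bounds in section 7.

Throughout, $\|\cdot\|$ is the Euclidean or operator norm and $\mathbb B$ is the closed unit ball. *Homogeneous* means positively homogeneous of degree one. *Superlinear* means Q-superlinear. The letter $C$ denotes constants that may depend on the problem and the run, but not on the iteration.

## 2. The resolvent and the classic algorithm.

Let $T$ be maximal monotone on $\mathbb R^n$ with $Z:=T^{-1}(0)\neq\emptyset$, and fix $c>0$. An *evaluation* is the exact computation of one value of $D$.

**Proposition 1** (see [12, 18]).

a) *$-D(z)/c\in T(z+D(z))$ for all $z$, and $D(z)=0$ if and only if $z\in Z$.*

b) *$\|D(z)-D(z')\|^2\le\langle D(z)-D(z'),z'-z\rangle$ for all $z,z'$. The maps $P$, $D$, and $I+2D$ are nonexpansive.*

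c) *Every map $D:\mathbb R^n\to\mathbb R^n$ for which $I+2D$ is nonexpansive arises from a maximal monotone $T$.*

d) *For every $z$, the sequence $P^m(z)$ converges to a point of $Z$.*

In particular, for $\bar z\in Z$,
$$\|D(z)\|^2\le\langle D(z),\bar z-z\rangle,\qquad \|D(z)\|\le\|z-\bar z\|. \tag{3}$$

## 3. The algorithm and two step rules.

Put $q:=1/(5n)$.

**The Algorithm.** Choose $z^1$ and set $M_1=2$. Given $z^k$ and $M_k$, put $w^k=D(z^k)$ and $r_k=\|w^k\|$. Stop if $r_k=0$.

1. Generate a finite, possibly empty, set of *trial points* in $z^k+nM_kr_k\mathbb B$, and evaluate $D$ at each.
2. If some trial point has $\|D\|\le qr_k$, let $z^{k+1}$ be a trial point with least $\|D\|$, and set $M_{k+1}=M_k$.
3. Otherwise *fall back*: let $z^{k+1}$ be the first point $P^m(z^k)$ with $\|D\|\le qr_k$. Set $M_{k+1}=M_k+1$ if $\|z^{k+1}-z^k\|>M_kr_k/4$, and $M_{k+1}=M_k$ if not.

We assume from now on that the algorithm does not stop. Trial points are generated by one of the following rules, neither of which generates any when $k=1$. Ties are broken in any fixed way.

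The first rule takes a scalar secant step through an earlier iterate whose residual has nearly the current direction.

**Rule $(\mathcal S)$.** Write $u^j=w^j/r_j$. Choose $j<k$ to minimize $\|u^k-u^j\|+1/j$, and put
$$x=z^k+\frac{r_k}{r_j-r_k}\,(z^k-z^j). \tag{4}$$
If $\|x-z^k\|\le M_kr_k$, then $x$ is the only trial point. Otherwise there is none.

The second rule estimates hyperplanes through the solution and projects onto their intersection. It keeps an *archive* of all pairs $(j,x)$ in which $x$ is $z^j$ or a trial point of iteration $j$. Given $y\in\mathbb R^n$, choose an archived pair with $j<k$ to minimize
$$\Big\|y-\frac{D(x)}{r_j}\Big\|+\frac1j+\frac{r_k}{r_j}, \tag{5}$$
and define $g_k(y):=\langle D(x),z^k-x\rangle/r_j^2$.

**Rule $(\mathcal P)$.** Set $x_0=z^k$. For $i=0,\dots,n-1$, put $y_i=D(x_i)/r_k$, and let $v_i$ be the component of $y_i$ orthogonal to $y_0,\dots,y_{i-1}$. Break off if $v_i=0$. Otherwise put
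$$x_{i+1}=x_i+r_k\,g_k(y_i)\,\frac{v_i}{\|v_i\|^2}. \tag{6}$$
Break off if $\|x_{i+1}-z^k\|>(i+1)M_kr_k$. Otherwise $x_{i+1}$ is a trial point.

An iteration that does not fall back costs one evaluation under $(\mathcal S)$ and at most $n$ under $(\mathcal P)$.

## 4. On the directional differentiability of $T^{-1}$ and $D$.

**Definition 2.** *We say that $T^{-1}$ is semidifferentiable at the origin if $Z=\{\bar z\}$ and (2) holds for $y$ near $0$ with a continuous homogeneous map $J:\mathbb R^n\to\mathbb R^n$.*

This is the differentiability of [2, Definition 4] with linearity removed. By Proposition 1 a), it implies that
$$\bar z-z=G(D(z))+o(\|D(z)\|)\quad\text{as }z\to\bar z,\qquad G(w):=w-J(-w/c). \tag{7}$$

For rule $(\mathcal P)$ we use the following hypotheses at a point $\bar z\in Z$.

(A1) There is an $\alpha$ such that $\operatorname{dist}(z,Z)\le\alpha\|D(z)\|$ for all $z$ near $\bar z$.

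(A2) The limit $\Phi(h):=-\lim_{t\downarrow0}D(\bar z+th)/t$ exists for every $h$.

Hypothesis (A1) is metric subregularity of $T$ at $\bar z$ for $0$, expressed through the resolvent. It follows from (7). It also follows from Lipschitz continuity of $T^{-1}$ at the origin, meaning $T^{-1}(y)\subset Z+C\|y\|\mathbb B$ for small $y$ [2, Lemma 14].

Since $D$ is nonexpansive, the limit in (A2) is uniform on bounded sets. Thus
$$D(\bar z+h)=-\Phi(h)+o(\|h\|), \tag{8}$$
and $\Phi$ is monotone, homogeneous, and nonexpansive.

**Example 3.** Let $T=\partial f$, where $f$ is the essential objective of a convex program with $C^2$ data. Suppose that at a solution the active constraint gradients are linearly independent and the strong second-order sufficient condition holds. Then $T^{-1}$ is single-valued and Lipschitz near the origin [16] and directionally differentiable there [8]. Hence Definition 2 holds with Lipschitz $J$, whether or not complementarity is strict. For instance, minimizing $\frac12\|z\|^2$ over $z\ge0$ gives $J(y)=\max\{y,0\}$.

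**Example 4.** For $n\ge2$, let
$$\Phi_0(h)=\tfrac12\big(h_1,\ \operatorname{sgn}(h_2)\max\{|h_2|-\tfrac12|h_1|,0\},\ h_3,\dots,h_n\big).$$
In the interior of $K:=\{|h_2|\le|h_1|/2\}$ we have $2\nabla\Phi_0=I-e_2e_2^T$. Almost everywhere outside $K$ we have $\|2\nabla\Phi_0-I\|=1/2$. So $D=-\Phi_0$ arises from a maximal monotone operator. Its only zero is the origin, where (A1) and (A2) hold. However, (7) fails, because the points $t(e_1\pm e_2/2)$ have the same residual.

Thus, under (A1) and (A2), the residual need not determine the error to first order. Monotonicity ensures that it does determine one component of the error.

**Proposition 5.** *Let $\Phi:\mathbb R^n\to\mathbb R^n$ be monotone and homogeneous, and put $\gamma(h)=\langle\Phi(h),h\rangle\ge0$. Then*
$$\big(\sqrt{\gamma(h)}-\sqrt{\gamma(h')}\big)^2\le\langle\Phi(h)-\Phi(h'),h-h'\rangle .$$
*If $\Phi$ is also nonexpansive and $h,h'\in R\mathbb B$, then*
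$$|\gamma(h)-\gamma(h')|\le(2R)^{3/2}\|\Phi(h)-\Phi(h')\|^{1/2}. \tag{9}$$

*Proof.* Put $b=\langle\Phi(h),h'\rangle+\langle\Phi(h'),h\rangle$. Monotonicity at $th$ and $h'$ gives $t^2\gamma(h)-tb+\gamma(h')\ge0$ for all $t>0$. Hence $b\le2\sqrt{\gamma(h)\gamma(h')}$. The first inequality follows, since its right side is $\gamma(h)+\gamma(h')-b$. For (9), take square roots and use $\|h-h'\|\le2R$ and $\sqrt{\gamma(h)}+\sqrt{\gamma(h')}\le2R$. ∎

## 5. Global convergence.

The results of this section hold for any choice of trial points.

**Theorem 6.** *Every iteration is finite, and $\{z^k\}$ converges to a point $\bar z\in Z$.*

*Proof.* Step 3 terminates by Proposition 1 d). We have $r_k\le q^{k-1}r_1$ and $M_k\le k+1$. A fallback does not increase the distance to any $z\in Z$, so in all cases
$$\|z^{k+1}-z\|\le\|z^k-z\|+n(k+1)q^{k-1}r_1 .$$
The last terms are summable, so $\|z^k-z\|$ converges for every $z\in Z$. Hence $\{z^k\}$ has a cluster point $\bar z$, which lies in $Z$ because $r_k\to0$. Now take $z=\bar z$. ∎

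**Lemma 7.** *Suppose that (A1) holds at the limit $\bar z$. Then there is an $M\ge2$ such that, for all large $k$, we have $M_k=M$ and*

a) $r_k\le\|z^k-\bar z\|\le\frac54nMr_k$;

b) $\|z^{k+1}-\bar z\|\le\frac14Mr_k$;

c) *$\|z^k-\bar z\|\le\frac12Mr_k$ if iteration $k$ falls back.*

*Proof.* Comparison with the solution nearest to $z^k$ shows that a late fallback step has length at most $2\operatorname{dist}(z^k,Z)\le2\alpha r_k$. It cannot increase $M_k$ if $M_k\ge8\alpha$. So $M_k$ is eventually a constant $M$.

From then on, fallback steps have length at most $Mr_k/4$, and all steps have length at most $nMr_k$. Summing a geometric series and using (3) gives a). Part b) follows from a) and $r_{k+1}\le r_k/(5n)$. Part c) follows from b) and the bound on fallback steps. ∎

*Remark.* If (A1) holds and the convergence is superlinear, then the tail of the sequence is a VMPPA sequence with uniformly positive definite metrics. Indeed, $s^k:=z^{k+1}-z^k=\bar z-z^k+o(r_k)$, so $\langle s^k,w^k\rangle\ge(1-o(1))r_k^2$ by (3). For large $k$, the matrices
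$$H_k=I-\frac{w^k(w^k)^T}{r_k^2}+\frac{s^k(s^k)^T}{\langle s^k,w^k\rangle}$$
satisfy (1). They are bounded and positive semidefinite, with determinant $\langle s^k,w^k\rangle/r_k^2\ge1-o(1)$.

## 6. Convergence rates.

### 6.1. One evaluation per iteration.

**Theorem 8.** *Suppose that $T^{-1}$ is semidifferentiable at the origin, and use rule $(\mathcal S)$. Then only finitely many iterations fall back, and $z^k\to\bar z$ superlinearly. If in addition $n\ge2$, $J$ is Lipschitz, and the remainder in (2) is $O(\|y\|^{1+\beta})$ for some $\beta>0$, then*
$$\|z^k-\bar z\|\le(C/k)^{k/(n-1)}. \tag{10}$$

The proof uses the fact that a bounded sequence can seldom be far from all its predecessors.

**Lemma 9.** *Let $Y_1,Y_2,\dots$ be nonempty finite subsets of a bounded set $Y\subset\mathbb R^n$, and let $\sigma\in\{0,1\}$. For $k\ge2$ put*
$$\theta_k=\max_{y\in Y_k}\ \min_{j<k,\ y'\in Y_j}\Big(\|y-y'\|+\frac1j+\sigma2^{j-k}\Big).$$
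*Then $\theta_k\to0$, and the product of any $m$ terms with distinct indices is at most $(C/m)^{m/d}$, where $d=n+1$. If $\sigma=0$, $n\ge2$, and $Y$ is the unit sphere, one may take $d=n-1$.*

*Proof.* Let $0<t\le1$, and cover $Y$ by $N(t)$ sets of diameter at most $t$. For each $k\ge1/t$ with $\theta_k>3t$, select a point of $Y_k$ attaining the maximum. If the points selected for $j<k$ lie in the same covering set, then $\sigma2^{j-k}>t$. Consequently
$$\#\{k:\theta_k>3t\}\le t^{-1}+N(t)\big(1+\sigma\log_2(1/t)\big)\le Ct^{-d}.$$
Here we used $N(t)=O(t^{-n})$ in general and $N(t)=O(t^{1-n})$ for the sphere. So $\theta_k\to0$, and the $i$th largest term is at most $(C/i)^{1/d}$. Finally, use $m!\ge(m/e)^m$. ∎

*Proof of Theorem 8.* Apply Lemma 9 with $Y_k=\{u^k\}$ and $\sigma=0$. The index $j=j(k)$ chosen by the rule satisfies $\|u^k-u^j\|+1/j=\theta_k\to0$. In particular, $j(k)\to\infty$.

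Put $h^k=(\bar z-z^k)/r_k$. By (7), $h^k-G(u^k)\to0$. Since $G$ is uniformly continuous on the sphere, $h^k-h^{j(k)}\to0$. The point (4) satisfies
$$\bar z-x=\frac{r_kr_j}{r_j-r_k}(h^k-h^j).$$
Since $r_k\le r_j/5$, this gives
$$\|D(x)\|\le\|x-\bar z\|\le\tfrac54r_k\|h^k-h^j\|=o(r_k). \tag{11}$$

If a late iteration fell back, Lemma 7 c) and (11) would give $\|x-z^k\|\le Mr_k$. Then $x$ would be a trial point with $\|D(x)\|\le qr_k$, a contradiction. Thus $z^{k+1}=x$ for large $k$. Superlinear convergence follows from (11) and (3).

Under the additional hypotheses, $\|h^k-h^j\|\le C(\|u^k-u^j\|+r_j^\beta)\le C\theta_k$, because $r_j^\beta=O(1/j)$. Hence $r_{k+1}\le C\theta_kr_k$ for large $k$, and Lemmas 9 and 7 a) give (10). Omitting finitely many factors from the product changes only $C$. ∎

When $J$ is linear and $c\ge1$, it follows from [2, Theorem 20] that the matrices $H_k$ of section 5 satisfy the Dennis–Moré condition of that theorem. The condition can therefore be met, using resolvent values alone, under exactly the smoothness hypothesis for which it was formulated.

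### 6.2. At most $n$ evaluations per iteration.

**Theorem 10.** *Use rule $(\mathcal P)$, and suppose that (A1) and (A2) hold at the limit $\bar z$. Then only finitely many iterations fall back, and $z^k\to\bar z$ superlinearly. If in addition the remainder in (8) is $O(\|h\|^{1+\beta})$ for some $\beta>0$, then*
$$\|z^k-\bar z\|\le(C/k)^{\nu k},\qquad \nu=\frac1{2(n+1)(n+2)}. \tag{12}$$

With each archived pair $(j,x)$ associate the scaled error and residual
$$\xi=(x-\bar z)/r_j,\qquad y=D(x)/r_j .$$
By (3) and Lemma 7, $\|y\|\le\|\xi\|\le R:=3nM$ when $j$ is large. Let $Y_j$ be the set of scaled residuals from iteration $j$, and define $\theta_k$ as in Lemma 9 with $\sigma=1$. Put
$$\omega_j=\sup\{\|D(\bar z+t\xi)/t+\Phi(\xi)\|:\ \|\xi\|\le R,\ 0<t\le r_j\}.$$
By (8), $\omega_j$ decreases to zero. We first show that the estimated hyperplanes pass close to $\bar z$.

**Lemma 11.** *For large $k$, every scaled pair $(\xi,y)$ from iteration $k$ satisfies*
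$$|g_k(y)+\langle y,\xi\rangle|\le\epsilon_k:=C\big(\theta_k+\omega_{\lceil1/\theta_k\rceil}\big)^{1/2}.$$

*Proof.* Let $(\xi',y')$, from iteration $j$, be the pair selected in (5). Since $r_k/r_l\le2^{l-k}$ for every $l<k$, the minimum in (5) is at most $\theta_k$. In particular $j\ge1/\theta_k$, so $j$ is large and $\|y'\|\le\|\xi'\|\le R$. The definition of $g_k$ gives
$$|g_k(y)+\langle y',\xi'\rangle|=|\langle y',z^k-\bar z\rangle|/r_j\le R^2r_k/r_j\le R^2\theta_k .$$
Both $|\langle y,\xi\rangle+\gamma(\xi)|$ and $|\langle y',\xi'\rangle+\gamma(\xi')|$ are at most $R\omega_j$. Also $\|\Phi(\xi)-\Phi(\xi')\|\le\theta_k+2\omega_j$. By (9), the quantity to be estimated is at most
$$R^2\theta_k+2R\omega_j+(2R)^{3/2}(\theta_k+2\omega_j)^{1/2}.$$
Since $\omega_j\le\omega_{\lceil1/\theta_k\rceil}$, the lemma follows. ∎

*Proof of Theorem 10.* Fix a large $k$, and put $\xi_i=(x_i-\bar z)/r_k$. Let $\mu\in(0,1]$ be the least value of $\|D\|/r_k$ over $x_0$ and the trial points. We claim that
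$$\mu^{n+2}\le2(3R)^n\epsilon_k. \tag{13}$$

Suppose not. Let $\Pi_i$ be the orthogonal projector onto the span of $y_0,\dots,y_{i-1}$, and put $p_i=\|\Pi_i\xi_i\|$. We show by induction on $i\le n$ that $x_i$ is archived, that $\Pi_i$ has rank $i$, and that
$$p_i+\epsilon_k/\mu\le(3R/\mu)^i\,\epsilon_k/\mu. \tag{14}$$
Because (13) fails, (14) implies $p_i<\mu/2$.

The case $i=0$ is trivial. Assume the assertions for some $i<n$. By (3),
$$\|y_i\|^2\le-\langle y_i,\xi_i\rangle\le R\|v_i\|+\|y_i\|p_i .$$
Since $p_i\le\|y_i\|/2$, we get $\|v_i\|\ge\|y_i\|^2/(2R)>0$. Thus $x_{i+1}$ is defined and $\Pi_{i+1}$ has rank $i+1$. From (6), $\Pi_i\xi_{i+1}=\Pi_i\xi_i$ and
$$\langle v_i,\xi_{i+1}\rangle=g_k(y_i)+\langle y_i,\xi_i\rangle-\langle y_i,\Pi_i\xi_i\rangle .$$
Lemma 11 now gives
$$p_{i+1}\le p_i+\frac{\epsilon_k+\|y_i\|p_i}{\|v_i\|}\le p_i+\frac{2R}{\mu}\Big(p_i+\frac{\epsilon_k}\mu\Big).$$
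This proves (14) for $i+1$.

It remains to check that $x_{i+1}$ passes the length test. The vector $\xi_{i+1}-\xi_0$ lies in the range of $\Pi_{i+1}$, so its norm is at most $p_{i+1}+\|\xi_0\|<\frac12+\|\xi_0\|$. Failure of the test would therefore imply
$$\|\xi_0\|>(i+1)M-\tfrac12\ge iM+\tfrac34M. \tag{15}$$
The only trial points would then be $x_1,\dots,x_i$. If one of them became $z^{k+1}$, Lemma 7 b) would give $\|\xi_0\|\le iM+M/4$. If the iteration fell back, Lemma 7 c) would give $\|\xi_0\|\le M/2$. Both contradict (15), and the induction is complete.

At $i=n$ we have $\Pi_n=I$, so
$$\mu\le\|D(x_n)\|/r_k\le\|\xi_n\|=p_n<\mu/2 .$$
This contradiction proves (13).

Since $\epsilon_k\to0$, (13) gives $\mu\le q$ for large $k$. The iteration then does not fall back, and
$$r_{k+1}\le C\epsilon_k^{1/(n+2)}r_k .$$
Lemma 7 a) yields superlinear convergence. With a remainder of power type, $\omega_j=O(r_j^\beta)=O(1/j)$. Hence $\epsilon_k=O(\theta_k^{1/2})$, and Lemma 9 gives (12). ∎

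**Corollary 12.** *Suppose that the graph of $T$ is semialgebraic and that (A1) holds at every solution, as it does when $T^{-1}$ is Lipschitz continuous at the origin. Then all conclusions of Theorem 10, including (12), hold from every starting point.*

*Proof.* A bounded semialgebraic function of one variable has one-sided limits, and one that tends to zero as $t\downarrow0$ is $O(t^\beta)$ for some $\beta>0$ [1, Chapter 2]. The map $D$ is semialgebraic. The first fact, applied to $D(\bar z+th)/t$, gives (A2) with $\Phi$ semialgebraic. Apply the second to $\sup_{\|h\|\le1}\|D(\bar z+th)/t+\Phi(h)\|$. ∎

*Remark.* By [17], the corollary applies to every polyhedral maximal monotone operator with a zero. Also, if $\operatorname{dist}(P(z),Z)\le\lambda\operatorname{dist}(z,Z)$ near $\bar z$ with $\lambda<1$, then (A1) holds with $\alpha=1/(1-\lambda)$. For semialgebraic operators, rule $(\mathcal P)$ is thus superlinear wherever the PPA is locally linearly convergent in this sense.

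## 7. Lower bounds.

In this section a *method* is any deterministic procedure that chooses a query $x^1$, and then each $x^{k+1}$ as a function of $D(x^1),\dots,D(x^k)$. A method that stops is regarded as repeating its output.

### 7.1. The rate of convergence.

**Theorem 13.** *Let $n\ge2$. For every method there is a strongly monotone Lipschitz operator $T:\mathbb R^n\to\mathbb R^n$, with zero $\bar z$, such that $h\mapsto T(\bar z+h)$ is homogeneous and*
$$\|x^k-\bar z\|\ge(k\log^4k)^{-k}\quad\text{for all large }k .$$
*Moreover, no query equals $\bar z$.*

These operators satisfy all hypotheses of Theorems 8 and 10, with zero remainder. On the classes covered by (10) and (12), the optimal number of evaluations needed to come within $\varepsilon$ of the solution therefore has order $\log(1/\varepsilon)/\log\log(1/\varepsilon)$ for each fixed $n\ge2$. For $n=2$ and the class of (10), the leading constant is exactly one.

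*Proof.* We construct $\Psi=-2D$. It suffices to treat $n=2$, since $\Psi$ can be taken to be the identity in any further coordinates. Put
$$\eta_k=\frac{\kappa}{(k+3)\log^2(k+3)},\qquad L_k=\sum_{i=1}^{k+3}\frac1i,\qquad \rho_0=\frac14,\qquad \rho_k=\frac{\eta_k\rho_{k-1}}{32L_k},$$
where $\kappa>0$ is so small that $4\eta_1+2\sum_k\eta_k\le1/4$.

*The state.* After $k$ queries we keep a closed disc $B_k$ of radius $\rho_k$ and a closed polygon with at most $k+4$ directed edges. Each vertex $a$ carries a fixed value $b(a)\in\mathbb R^2$. Every query so far is a vertex and has been answered by $D(a)=-b(a)/2$.

For every $\zeta\in B_k$ we require that each edge $e=(a,a')$ satisfy $\det(a-\zeta,a'-\zeta)>0$, and that the polygon wind once around $\zeta$. The sectors with apex $\zeta$ spanned by the edges then tile the plane. Define matrices $A_e(\zeta)$ by
$$A_e(\zeta)(a-\zeta)=b(a),\qquad A_e(\zeta)(a'-\zeta)=b(a').$$
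Let $\Psi_{k,\zeta}(x)=A_e(\zeta)(x-\zeta)$ on the sector of $e$. This map is continuous, homogeneous about $\zeta$, and takes the prescribed values at the vertices.

Let $\zeta,\zeta'$ lie off the line $\ell_e$ through $a$ and $a'$. The vector $p$ with $\langle p,a-\zeta'\rangle=\langle p,a'-\zeta'\rangle=1$ has norm $1/\operatorname{dist}(\zeta',\ell_e)$, and $A_e(\zeta')=A_e(\zeta)(I+(\zeta'-\zeta)p^T)$. Hence
$$\|A_e(\zeta')-A_e(\zeta)\|\le\frac{\|A_e(\zeta)\|\,\|\zeta'-\zeta\|}{\operatorname{dist}(\zeta',\ell_e)}. \tag{16}$$

Each edge also carries a *load*, which is an upper bound for $\|A_e(\zeta)-I\|$ on $B_k$. With the loads ordered as $\lambda_1\ge\lambda_2\ge\cdots$, we maintain
$$\Lambda_k:=\max_i\,(\lambda_i+i\eta_{k+1})\le\tfrac14+4\eta_1+2\sum_{j\le k}\eta_j\le\tfrac12. \tag{17}$$
Initially, take the square with vertices $(\pm2,\pm2)$, values $b(a)=a$, and $B_0=\rho_0\mathbb B$. By (16), all four loads may be set to $1/4$.

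*Answering the query $x=x^k$.* If $x$ is already a vertex, return its value, keep the loads, and take $B_k$ concentric with $B_{k-1}$. Then $\Lambda_k\le\Lambda_{k-1}$. Since $x\notin B_{k-1}$, we have $\operatorname{dist}(x,B_k)\ge\rho_k$.

Otherwise, number the edges by decreasing load. For the $i$th edge, consider the two lines joining $x$ to its endpoints, and surround each by a strip of half-width
$$s_i=\rho_{k-1}/(8iL_k).$$
Inside the disc of radius $\rho_{k-1}/2$ concentric with $B_{k-1}$, these strips cover an area of at most
$$4\rho_{k-1}\sum_is_i\le\rho_{k-1}^2/2<\pi\rho_{k-1}^2/4 .$$
Choose a point $\zeta_k$ of that disc outside all the strips, and let $B_k=\zeta_k+\rho_k\mathbb B\subset B_{k-1}$.

With apex $\zeta_k$, the point $x$ lies in the interior of the sector of some edge $e=(a,a')$, say the $i$th. Set $b(x)=A_e(\zeta_k)(x-\zeta_k)$, and replace $e$ by $(a,x)$ and $(x,a')$. At $\zeta_k$ both new edges have the matrix $A_e(\zeta_k)$, whose norm is at most $3/2$.

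By (17), $i\eta_k\le1/2$, so $\rho_k=i\eta_ks_i/4\le s_i/8$. The disc $B_k$ is therefore at distance at least $s_i/2$ from the lines of the new edges. It follows that $\operatorname{dist}(x,B_k)\ge\rho_k$ and that the determinants stay positive on $B_k$. The winding number stays equal to one by continuity. By (16), the new edges may be given the load $\lambda_i+i\eta_k$.

Every load in the new list $\lambda'_1\ge\lambda'_2\ge\cdots$ is at most $\Lambda_{k-1}$. Since only two entries are new, $\lambda'_m\le\lambda_{m-2}$ for $m\ge3$. These facts give $\lambda'_m+m\eta_k\le\Lambda_{k-1}+2\eta_k$ for all $m$. As $\eta_{k+1}\le\eta_k$, (17) persists.

*The limit.* The discs shrink to a point $\bar z$. For every $k$ we have $\|x^k-\bar z\|\ge\rho_k>0$, and for large $k$,
$$\rho_k\ge(Ck\log^3k)^{-k}\ge(k\log^4k)^{-k}.$$
By (17), each $\Psi_{k,\bar z}-I$ is $\frac12$-Lipschitz. A subsequence of $\Psi_{k,\bar z}$ therefore converges locally uniformly to a map $\Psi$. This map reproduces all the answers and is homogeneous about $\bar z$, and $E:=\Psi-I$ is $\frac12$-Lipschitz.

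Put $D=-\Psi/2$. Then $P=I+D=(I-E)/2$ is a bi-Lipschitz bijection, so $T=-c^{-1}D\circ P^{-1}$ is Lipschitz and homogeneous about $\bar z$. Writing $\Delta$ for differences between two points, we have
$$\langle-\Delta D,\Delta P\rangle=\tfrac14\big(\|\Delta z\|^2-\|\Delta E\|^2\big)\ge\tfrac3{16}\|\Delta P\|^2 .$$
So $T$ is strongly monotone, and $P$ is its resolvent. ∎

### 7.2. The number of evaluations per iteration.

**Theorem 14.** *Let $n\ge2$. No method has superlinearly convergent queries for every maximal monotone operator having a unique zero at which (A1) and (A2) hold.*

In particular, the number of evaluations per iteration in Theorem 10 is optimal in the plane.

*Proof.* We use maps $D(x)=-\Phi_0(x-\zeta(x))$, with $\Phi_0$ and $K$ as in Example 4. Initially $\zeta\equiv0$.

*Moving the zero.* Suppose that $I+2D$ is nonexpansive and that $\zeta\equiv a$ on the cube $Q=\{\|x-a\|_\infty\le R\}$. Given $a'$ with $\|a'-a\|\le R/20$, redefine $\zeta$ on $Q$ by
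$$\zeta(x)=a+\min\{1,\ 2-2\|x-a\|_\infty/R\}\,(a'-a).$$
Then $D$ remains continuous, and $\|\nabla\zeta\|\le1/10$ almost everywhere on $Q$. We check that $I+2D$ remains nonexpansive by bounding its Jacobian almost everywhere.

Where $x-\zeta(x)\notin K$, we have $\|I+2\nabla D\|\le\frac12+\frac32\cdot\frac1{10}<1$. Where $x-\zeta(x)\in K$, we have
$$|x_2-a_2|\le\tfrac12|x_1-a_1|+\tfrac3{40}R .$$
This excludes $|x_2-a_2|=\|x-a\|_\infty\ge R/2$, so $\zeta$ is locally independent of $x_2$. Thus $I+2\nabla D$ is block diagonal, with one block $-1$ and another of norm at most $1/10$.

The new map equals $-\Phi_0(\cdot-a')$ near $a'$, so (A1) and (A2) hold there. The zero $a'$ is isolated, and hence unique by convexity of the zero set.

*The construction.* Suppose that a method has the stated property. At stage $i\ge1$, let $a^i$ be the current zero and put $\delta_i=2^{-i}/100$. Run the method on the current map. There are arbitrarily small $R_i$ such that the first query $x^k$ in $Q_i=\{\|x-a^i\|_\infty\le R_i\}$ satisfies $\|x^k-a^i\|\le\delta_iR_i$. This is clear if some query equals $a^i$. Otherwise it follows from superlinear convergence on taking $R_i=\|x^{k-1}-a^i\|_\infty/2$ with $k$ large.

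Choose such an $R_i$ with $\zeta\equiv a^i$ on $Q_i$. The zero may be moved to either of the points
$$a^\pm=x^k-\delta_iR_i(e_1\pm e_2/2),$$
both of which lie within $3\delta_iR_i$ of $a^i$. Both choices preserve the earlier answers and give $D(x^k)=-\delta_iR_ie_1/2$. They therefore produce the same $x^{k+1}$. Let $a^{i+1}$ be the choice farther from $x^{k+1}$. Then
$$\|x^{k+1}-a^{i+1}\|\ge\tfrac12\delta_iR_i,\qquad \|x^k-a^{i+1}\|=\tfrac{\sqrt5}2\delta_iR_i. \tag{18}$$
None of $x^1,\dots,x^{k+1}$ equals $a^{i+1}$. At the next stage, take $Q_{i+1}$ so small that it contains none of them and $R_{i+1}\le\delta_iR_i/(50\sqrt n)$.

*The limit.* The cubes are nested and shrink to a point $\bar z$, with
$$\|a^{i+1}-\bar z\|\le\delta_iR_i/50,\qquad \|a^i-\bar z\|\le4\delta_iR_i .$$
The maps converge uniformly to a map $D$ with $I+2D$ nonexpansive, and each stage's answers are retained. By (18), $\|x^{k+1}-\bar z\|\ge\frac13\|x^k-\bar z\|>0$ for infinitely many $k$.

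Let $x\in Q_i\setminus Q_{i+1}$. If $\|x-a^i\|_\infty\ge R_i/2$, then $\|\zeta(x)-\bar z\|\le4\delta_iR_i$ and $\|x-\bar z\|\ge R_i/4$. Otherwise $\zeta(x)=a^{i+1}$, so $\|\zeta(x)-\bar z\|\le4\delta_{i+1}R_{i+1}$ and $\|x-\bar z\|\ge R_{i+1}/2$. Consequently
$$D(\bar z+h)=-\Phi_0(h)+o(\|h\|).$$
Since $\Phi_0$ vanishes only at the origin, $\bar z$ is the unique zero and (A1) and (A2) hold. This contradicts the assumed property of the method. ∎

*Remark.* A standard bisection argument shows that neither (A1) nor (A2) can simply be dropped, even for $n=1$. Start with $D(x)=-x/2$ outside $(-1,1)$. If the undecided interval has center $m$ and half-length $L$, choose $m'=m\pm L/8$ at distance at least $L/8$ from the query. Put $L'=L/16$, set $D(m'\pm L')=\mp L'/2$, and interpolate linearly on the two newly decided intervals. All slopes of $-D$ lie in $[15/34,15/26]$, so (A1) holds, yet $|x^k-\bar z|\ge16^{-k}$. With the values $\mp(L')^2/2$ instead, the slopes lie in $(0,1)$ and $D(\bar z+h)=O(h^2)$. Then (A2) holds, with the same lower bound.

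## 8. Concluding remarks.

Linearity of the local approximation is not needed for superlinear convergence of a VMPPA with a fixed proximal parameter. An error bound and a homogeneous approximation at the limit suffice. What is lost with linearity is speed: an affine resolvent is determined by $n+1$ values, whereas Theorem 13 excludes any order of convergence above one for homogeneous resolvents when $n\ge2$.

The results concern exact evaluations in finite dimensions. The algorithm stores its whole history, and the covering argument in Lemma 9 allows a transient that is exponential in $n$, so we make no claim of practical efficiency in high dimensions. For $n\ge3$ two questions remain. The optimal exponent on the class of (10) lies between $1/(n-1)$ and $1$. The optimal number of evaluations per iteration under (A1) and (A2) lies between $2$ and $n$.
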